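\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont,mathtools,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dil}{dil}
\begin{document}

\title{Globally Optimal Chance-Constrained Covariance Steering for Markov Jump Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that chance-constrained covariance steering for discrete-time Markov jump linear systems (MJLS), in its standard Cantelli--Chebyshev formulation, can be solved to global optimality with polynomially many arithmetic operations. The problem is nonconvex in the moments, and existing methods freeze the mean trajectory or use conservative or local approximations. We first prove that the joint mean-covariance relaxation is lossless and has exactly one local minimizer whenever it is feasible. This minimizer gives a mode-dependent affine feedback that is optimal among all causal policies. No Slater, invertibility, or nondegeneracy condition is needed, and multiplicative noise is allowed. We then give a path-following method that reaches global accuracy $\varepsilon$ in a number of steps logarithmic in $1/\varepsilon$. The cost of a step is linear in the horizon and polynomial in the number of modes. Finally, we show that the problem becomes NP-hard if the terminal covariance bound is replaced by an equality.
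\end{abstract}

\section{Introduction}
Covariance steering asks for the cheapest policy that brings the first two moments of a stochastic system to a prescribed target. The subject goes back to the stationary problem of \cite{hotz}, and its finite-horizon theory is now well developed \cite{chen,liu,balci}. Safety and actuator limits usually enter as chance constraints \cite{okamoto}.

For a system with one mode, there are two standard ways to impose such constraints. History-affine feedback makes them convex, with a number of variables quadratic in the horizon. Moment variables give a smaller program in which they are nonconvex. Kumagai and Oguri \cite{kumagai} connected the two by proving that an optimal history-affine policy coincides with a memoryless one.

For Markov jump linear systems (MJLS) \cite{costa}, convex history-based parameterizations also exist \cite{kotsalis}, but they need exponentially many variables to contain all mode-dependent state feedbacks (Remark~\ref{rem:exp}). Shrivastava and Oguri \cite{so} work with moments instead. Their main theorems state that, \emph{for a fixed mean trajectory}, a semidefinite relaxation of the covariance subproblem is lossless. They assume Slater's condition, invertible dynamics, positive mode probabilities, and nonsingular covariances. Their algorithm alternates between means and covariances and has no optimality guarantee.

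Wang, Ganguly, and Tsiotras \cite{wang} then lifted the state by a constant coordinate. They obtained an exact semidefinite program for the joint problem \emph{without} chance constraints, including multiplicative noise. With chance constraints, they use sufficient convex surrogates and update a reference trajectory to reduce conservatism. The same lifting is used within sequential convex programming in \cite{masto}. To our knowledge, no earlier method solves the chance-constrained MJLS problem globally with a polynomial complexity bound.

In this work, we give such a method. There are three contributions: (1) we prove that the relaxation stays lossless when the means are optimized as well, under none of the four assumptions above, and that it has no spurious local minima (Theorem~\ref{thm:lossless}); (2) as our main result, we compute the global optimum to any accuracy in polynomially many arithmetic operations (Theorem~\ref{thm:main}); and (3) we prove NP-hardness when chance constraints are combined with a terminal covariance equality, the terminal condition of the basic problem in \cite{wang} (Theorem~\ref{thm:hard}).

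Several tools are borrowed. The lifting is from \cite{wang}. Regressing a control on the current state is an idea used in \cite{balci,liu,wang,kumagai}, and Lemma~\ref{lem:proj} is an MJLS version of the comparison in \cite{kumagai}. The barrier estimates follow \cite{nn}. Interior-point methods in Hilbert spaces appear in \cite{fm,ft}, and Riccati-based Newton steps in \cite{rao}. The new ingredient is Lemma~\ref{lem:newton}: at a memoryless affine policy, the Newton direction over \emph{all} causal policies solves a small deterministic problem. A regression after each step then keeps the memory of the iterates from growing.

\subsubsection*{Notation}
We write $\mathbb{Z}_{a:b}=\{a,\ldots,b\}$ and use $\one$ for indicators. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|y\|_{L^2}^2=\E\|y\|^2$. The pseudoinverse is $(\cdot)^\dagger$, the Kronecker product is $\otimes$, and $(a,b)$ stacks column vectors. Complexity is measured in arithmetic operations, comparisons, and square roots on real numbers.

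\section{Problem Statement}
We study the MJLS
\begin{equation}\label{eq:sys}
x_{k+1}=\sum_{m=0}^{n_w}w_k^m\bigl(A_k^m(r_k)x_k+B_k^m(r_k)u_k+c_k^m(r_k)\bigr),\qquad w_k^0\triangleq1,\quad k\in\mathbb{Z}_{0:T-1},
\end{equation}
with state $x_k\in\mathbb{R}^{n_x}$, control $u_k\in\mathbb{R}^{n_u}$, and mode $r_k\in\mathcal S=\{1,\ldots,N\}$. Put $n=n_x+n_u+n_w$. The additive-noise model of \cite{so} is the case $A_k^m=0$, $B_k^m=0$ for $m\ge1$.

The information at time $k$ is a $\sigma$-algebra $\mathcal F_k$ of a filtration, and $x_0$, $r_0,\ldots,r_k$, $w_0,\ldots,w_{k-1}$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the noise $w_k=(w_k^1,\ldots,w_k^{n_w})$ has mean zero and covariance $I$, it is independent of $r_{k+1}$, and $\mathbb P(r_{k+1}=j\mid\mathcal F_k)=p_{r_kj}$. The state $x_0$ is independent of $r_0$ and has mean $\mu_0$ and covariance $\Sigma_0\succeq0$. Let $\rho_k(i)=\mathbb P(r_k=i)$.

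A \emph{causal policy} is an element of the Hilbert space $\mathcal H$ of square-integrable adapted sequences $u=(u_0,\ldots,u_{T-1})$. It may be nonlinear and history dependent, and it may use any randomization present in the filtration. Define
\[
\xi_k=(1,x_k),\qquad z_k=(\xi_k,u_k)\ \ (k<T),\qquad z_T=\xi_T .
\]
We call $u$ a \emph{Markov policy} if $u_k=\Gamma_k(r_k)\xi_k$ for deterministic matrices $\Gamma_k(i)$. These are the mode-dependent affine feedbacks of \cite{so}.

Let $v\in\mathbb R^{n_v}$ have mean $\bar v$ and covariance $V$. By \cite[Lemmas 2 and 3]{so}, the events $a^\top v+a_0\le0$ and $\|v\|\le v_{\max}$ have probability at least $1-\delta$ if, respectively,
\begin{equation}\label{eq:cheb}
a^\top\bar v+a_0+\sqrt{\tfrac{1-\delta}{\delta}\,a^\top Va}\le0,\qquad
\|\bar v\|+\sqrt{\tfrac{n_v}{\delta}\lambda_{\max}(V)}\le v_{\max}.
\end{equation}
In \cite{so}, these conditions are applied with given risk levels to $x_k$, to $x_k-\E x_k$, and to $u_k$ conditioned on the mode. We cover all cases by one template.

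For $\ell\in\mathbb Z_{1:n_c}$, fix a time $k_\ell$ and a set $\mathcal S_\ell\subseteq\mathcal S$ with $\pi_\ell=\mathbb P(r_{k_\ell}\in\mathcal S_\ell)>0$. Let $\bar z_\ell$ and $V_\ell$ be the mean and covariance of $z_{k_\ell}$ given $r_{k_\ell}\in\mathcal S_\ell$, and put
\begin{equation}\label{eq:g}
g_\ell=\|D_\ell\bar z_\ell\|+\sqrt{\lambda_{\max}(C_\ell V_\ell C_\ell^\top)}-e_\ell^\top\bar z_\ell .
\end{equation}
Here $C_\ell$ has $d_\ell\in\mathbb Z_{1:n}$ rows and $D_\ell$ has at most $n$ rows. The first entry of $\bar z_\ell$ is $1$, so both conditions in \eqref{eq:cheb} have the form $g_\ell\le0$. So does the terminal bound $\cov(x_T)\preceq\Sigma_f$, with $C_\ell=[\,0\ \ \Sigma_f^{-1/2}]$, $D_\ell=0$, and $e_\ell^\top\bar z_\ell=1$. A singular $\Sigma_f$ gives two constraints, one on its range and one on its kernel.

\begin{problem}\label{prob:main}
Given $Q_k\succeq0$ and $R_k\succ0$, solve:
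\[
\min_{u\in\mathcal H}\ J(u)=\sum_{k=0}^{T-1}\E\bigl[x_k^\top Q_kx_k+u_k^\top R_ku_k\bigr]
\quad\mathrm{s.t.}\quad \eqref{eq:sys},\quad \E x_T=\mu_f,\quad g_\ell(u)\le0\ \ \forall\ell\in\mathbb Z_{1:n_c}.
\]
\end{problem}
Its value is $J^\star$, with $J^\star=\infty$ if it is infeasible. Throughout, global optimality refers to Problem~\ref{prob:main}, that is, to the deterministic conditions \eqref{eq:cheb} with given risk levels.

For $h\in\mathcal H$, let $\delta x_k$ and $\delta z_k$ be the changes in $x_k$ and $z_k$ when $u$ is replaced by $u+h$. They are continuous and linear in $h$, they do not depend on $u$, and $\delta x_0=0$. The quantity
\[
\|h\|_J^2=\sum_{k=0}^{T-1}\E\bigl[\delta x_k^\top Q_k\delta x_k+h_k^\top R_kh_k\bigr]
\]
defines an equivalent norm on $\mathcal H$, and
\begin{equation}\label{eq:Jquad}
J(u+h)=J(u)+DJ(u)[h]+\|h\|_J^2,\qquad |DJ(u)[h]|\le2\sqrt{J(u)}\,\|h\|_J .
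\end{equation}
The random vector
\begin{equation}\label{eq:y}
y_\ell=\pi_\ell^{-1/2}\,\one_{r_{k_\ell}\in\mathcal S_\ell}\,C_\ell(z_{k_\ell}-\bar z_\ell)
\end{equation}
is affine in $u$ and satisfies $\E[y_\ell y_\ell^\top]=C_\ell V_\ell C_\ell^\top$. The square root in \eqref{eq:g} thus equals $\max_{\|a\|=1}\|a^\top y_\ell\|_{L^2}$. Hence each $g_\ell$ is continuous and convex on $\mathcal H$.

\begin{remark}\label{rem:exp}
This convexity does not by itself give a small convex program. Take $x_{k+1}=x_k+u_k$ and $x_0=1$, and let every mode path have positive probability. The Markov policy $u_k=(\one_{r_k=i_k}-1)x_k$ makes $x_T$ the indicator of the path $(i_0,\ldots,i_{T-1})$. These $N^T$ indicators are linearly independent. So any family of policies that is affine in its parameters, as a subset of $\mathcal H$, needs at least $N^T-1$ parameters to contain all Markov policies.
\end{remark}

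\section{Joint Mean-Covariance Steering for MJLS}
\subsection{Moment Relaxation}
As in \cite{wang}, write
\[
\xi_{k+1}=\sum_{m=0}^{n_w}w_k^m\Theta_k^m(r_k)z_k,\qquad
\Theta_k^m(i)=\begin{bmatrix}\one_{m=0}&0&0\\ c_k^m(i)&A_k^m(i)&B_k^m(i)\end{bmatrix}.
\]
Let $Z(u)$ be the collection of the matrices $Z_k(i)=\E[z_kz_k^\top\one_{r_k=i}]$. Partition them according to $(\xi_k,u_k)$:
\[
Z_k(i)=\begin{bmatrix}\Xi_k(i)&U_k^\top(i)\\ U_k(i)&\Upsilon_k(i)\end{bmatrix}\quad(k<T),\qquad Z_T(i)=\Xi_T(i).
\]
By identity \eqref{eq:id} in the appendix, every causal policy satisfies
\begin{equation}\label{eq:mom}
Z_k(i)\succeq0,\qquad \Xi_0(i)=\rho_0(i)\E[\xi_0\xi_0^\top],\qquad
\Xi_{k+1}(j)=\sum_{i,m}p_{ij}\Theta_k^m(i)Z_k(i)\Theta_k^m(i)^\top .
\end{equation}
For any solution $Z$ of \eqref{eq:mom}, the $(1,1)$ entry of $Z_k(i)$ is $\rho_k(i)$.

The cost and constraints are functions of $Z$. The vector $\bar z_\ell$ is the first column of $\bar Z_\ell=\pi_\ell^{-1}\sum_{i\in\mathcal S_\ell}Z_{k_\ell}(i)$, and $V_\ell=\bar Z_\ell-\bar z_\ell\bar z_\ell^\top\succeq0$. The first column of $\sum_i\Xi_T(i)$ is $(1,\mu_T)$, where $\mu_T$ is the terminal mean.

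\begin{problem}\label{prob:rel}
Solve:
\[
\min_Z\ J(Z)=\sum_{k=0}^{T-1}\sum_{i\in\mathcal S}\Tr\bigl(\diag(0,Q_k,R_k)Z_k(i)\bigr)
\quad\mathrm{s.t.}\quad\eqref{eq:mom},\quad\mu_T=\mu_f,\quad g_\ell(Z)\le0\ \ \forall\ell .
\]
\end{problem}
The constraints $g_\ell(Z)\le0$ are in general nonconvex. The slack in the relaxation is
\[
E_k(i)=\Upsilon_k(i)-U_k(i)\Xi_k^\dagger(i)U_k^\top(i)\succeq0 .
\]
In the notation of \cite{so}, the Schur complement of the entry $\rho_k(i)$ in $Z_k(i)$ is $\bigl[\begin{smallmatrix}S_k(i)&L_k^\top(i)\\L_k(i)&Y_k(i)\end{smallmatrix}\bigr]$. Under their assumptions, $E_k(i)=Y_k(i)-L_k(i)S_k^{-1}(i)L_k^\top(i)$, so losslessness means $E_k(i)=0$.

\subsection{Losslessness and Absence of Spurious Minima}
For $Z$ satisfying \eqref{eq:mom}, let $\Pi(Z)$ be the Markov policy with gains $\Gamma_k(i)=U_k(i)\Xi_k^\dagger(i)$.

\begin{lemma}\label{lem:proj}
Let $Z$ satisfy \eqref{eq:mom}, and let $\hat Z$ be the moments of $\Pi(Z)$. Then every $Z_k(i)-\hat Z_k(i)$ is positive semidefinite and has zero first column. In particular, $Z$ and $\hat Z$ have the same $\mu_T$ and $\bar z_\ell$, and
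\[
\hat V_\ell\preceq V_\ell,\qquad J(\hat Z)\le J(Z)-\sum_{k,i}\Tr(R_kE_k(i)).
\]
If all $E_k(i)$ vanish, then $\hat Z=Z$.
\end{lemma}
\begin{proof}
Put $\bar\Gamma_k(i)=\bigl[\begin{smallmatrix}I\\ \Gamma_k(i)\end{smallmatrix}\bigr]$. Since $Z_k(i)\succeq0$, we have $U_k(i)=\Gamma_k(i)\Xi_k(i)$. Therefore, for $k<T$,
\begin{equation}\label{eq:diff}
Z_k(i)-\hat Z_k(i)=\bar\Gamma_k(i)\bigl(\Xi_k(i)-\hat\Xi_k(i)\bigr)\bar\Gamma_k^\top(i)+\diag(0,E_k(i)).
\end{equation}
We have $\Xi_0=\hat\Xi_0$, and the recursion in \eqref{eq:mom} preserves the semidefinite order. Induction with \eqref{eq:diff} gives $\Xi_k(i)\succeq\hat\Xi_k(i)$ and $Z_k(i)\succeq\hat Z_k(i)$ for all $k,i$, with equality if all $E_k(i)$ vanish. The $(1,1)$ entry of the difference is zero, so its first column is zero. The cost inequality follows from \eqref{eq:diff} and $Q_k,R_k\succeq0$.
\end{proof}

\begin{theorem}\label{thm:lossless}
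Problems~\ref{prob:main} and~\ref{prob:rel} have the same value. If they are feasible, then Problem~\ref{prob:main} has a unique solution $u^\star$, which is a Markov policy. Moreover, $Z(u^\star)$ is the only local minimizer of Problem~\ref{prob:rel}, and it satisfies $E_k(i)=0$ for all $k,i$.
\end{theorem}
\begin{proof}
The map $u\mapsto Z(u)$ preserves feasibility and cost. By Lemma~\ref{lem:proj}, the map $Z\mapsto\Pi(Z)$ preserves feasibility and does not increase the cost. So the values agree.

In the feasible case, Problem~\ref{prob:main} minimizes a continuous, strongly convex function over a nonempty closed convex subset of $\mathcal H$. It therefore has a unique solution $u^\star$. The Markov policy $\Pi(Z(u^\star))$ is also optimal, so it equals $u^\star$. The point $Z(u^\star)$ is a global minimizer of Problem~\ref{prob:rel}.

Now let $Z$ be any local minimizer, and put $\hat u=\Pi(Z)$ and $\hat Z=Z(\hat u)$. For $\tau\in[0,1]$, the point $(1-\tau)Z+\tau\hat Z$ satisfies \eqref{eq:mom}. It has the same means as $Z$ and no larger covariances, so it is feasible. Its cost is at most $J(Z)-\tau\sum_{k,i}\Tr(R_kE_k(i))$. Since $R_k\succ0$, local minimality forces $E_k(i)=0$, and hence $Z=Z(\hat u)$.

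Suppose $\hat u\ne u^\star$. For $\tau\in(0,1]$, the causal policy $u_\tau=(1-\tau)\hat u+\tau u^\star$ is feasible and has $J(u_\tau)<J(\hat u)$. Since $Z(u_\tau)\to Z$ as $\tau\to0$, this contradicts local minimality.
\end{proof}

\begin{remark}
Freezing the first columns of $Z$ gives the covariance subproblems of \cite{so}. Lemma~\ref{lem:proj} keeps these columns fixed, and the squared, slack-relaxed constraints of \cite{so} remain valid when covariances decrease. Hence $E_k(i)=0$ at every optimum of those subproblems too. Theorems 1 and 2 of \cite{so} thus hold without Slater's condition or invertibility. With pseudoinverses, their two positivity assumptions can be dropped as well.
\end{remark}

\section{Globally Optimal Chance-Constrained MJLS Covariance Steering}
The absence of spurious minima gives no complexity bound. To obtain one, we follow a central path in $\mathcal H$ while storing only Markov policies.

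\subsection{Barrier Formulation}
For a scalar $s$, a vector $a$, and a symmetric $d\times d$ matrix $V$ with $s>\|a\|$ and $V\prec(s-\|a\|)^2I$, define
\begin{align}
\varphi(s,a,V)&=-\sum_{j=-1}^{1}\Bigl[d\log(s+j\|a\|)+\log\det\bigl((s+j\|a\|)^2I-V\bigr)\Bigr]\label{eq:phi}\\
&=-d\log\bigl(s(s^2-\|a\|^2)\bigr)-\log\det(s^2I-V)\notag\\
&\qquad-\log\det\bigl((s^2-\|a\|^2)^2I-2(s^2+\|a\|^2)V+V^2\bigr).\notag
\end{align}
The second form shows that $\varphi$ is smooth, also at $a=0$, and has rational derivatives. The first shows that $\nabla_V\varphi\succ0$.

We relax all constraints by one scalar $\beta$. On the domain $\mathcal D=\{(u,\beta):\beta>0,\ \beta>g_\ell(u)\ \forall\ell\}$, put
\[
F(u,\beta)=-\log\beta+\sum_{\ell=1}^{n_c}\varphi\bigl(e_\ell^\top\bar z_\ell+\beta,\ D_\ell\bar z_\ell,\ C_\ell V_\ell C_\ell^\top\bigr).
\]
Define also
\[
\nu=1+9\sum_{\ell}d_\ell,\qquad\kappa=\max_\ell\frac{1+\|C_\ell\|+\|D_\ell\|+\|e_\ell\|}{\sqrt{\pi_\ell}} .
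\]
On every line, $F$ is a log-determinant barrier of order $\nu$, whatever the dimension of $\mathcal H$.

\begin{lemma}\label{lem:pencil}
For all $u,h\in\mathcal H$, there are symmetric $\nu\times\nu$ matrices $\Psi_0,\Psi_1$, each with zero first row, such that for all $\tau,\beta\in\mathbb R$,
\[
(u+\tau h,\beta)\in\mathcal D\iff\beta I+\Psi_0+\tau\Psi_1\succ0,
\]
and in that case $F(u+\tau h,\beta)=-\log\det(\beta I+\Psi_0+\tau\Psi_1)$. Moreover, $\|\Psi_0\|\le\kappa\max_k\|z_k\|_{L^2}$ and $\|\Psi_1\|\le\kappa\max_k\|\delta z_k\|_{L^2}$.
\end{lemma}
\begin{proof}
Fix $\ell$ and omit it from the notation. Along $u+\tau h$, the quantities $s=e^\top\bar z$, $a=D\bar z$, and $y$ of \eqref{eq:y} are affine in $\tau$. So $a$ stays in a subspace of dimension at most $2$, and the $d$ entries of $y$ stay in a subspace of $L^2$ of dimension at most $2d$. Expand them in orthonormal bases of these subspaces and pad with zeros. This gives matrices $\mathbf a(\tau)\in\mathbb R^{1\times2}$ and $\mathbf y(\tau)\in\mathbb R^{d\times2d}$, affine in $\tau$, with $\mathbf a\mathbf a^\top=\|a\|^2$ and $\mathbf y\mathbf y^\top=CVC^\top$.

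Write $\dil(X)=\bigl[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr]$. The eigenvalues of $\dil(\mathbf a)$ are $0$ and $\pm\|a\|$. Those of $\dil(\mathbf y)$ are $d$ zeros and the square roots of the eigenvalues of $CVC^\top$, each taken with both signs. Consider the $9d\times9d$ matrix
\[
\Psi^\ell(\tau)=sI+\dil(\mathbf a)\otimes I_{3d}+I_3\otimes\dil(\mathbf y).
\]
Its eigenvalues are $s$ plus one number from each of the two lists. Thus $\lambda_{\min}(\Psi^\ell)=-g_\ell$, and $-\log\det(\beta I+\Psi^\ell)=\varphi(s+\beta,a,CVC^\top)$ by \eqref{eq:phi}. Take $\Psi_0+\tau\Psi_1=\diag(0,\Psi^1(\tau),\ldots,\Psi^{n_c}(\tau))$.

Both $\|\bar z\|^2$ and $\Tr V$ are at most $\|z_{k_\ell}\|^2_{L^2}/\pi_\ell$. Hence $\|\Psi^\ell(0)\|\le|s|+\|a\|+\|\mathbf y\|\le\kappa\|z_{k_\ell}\|_{L^2}$. Since $(s,a,y)$ is linear in $z_{k_\ell}$, the slope of $\Psi^\ell$ obeys the same bound with $\delta z_{k_\ell}$.
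\end{proof}

Fix a penalty $\alpha\ge1$. For $t>0$ and $\omega=(u,\beta)$, define
\begin{gather*}
\Phi(\omega)=J(u)+\alpha\beta,\qquad f_t=t\Phi+F,\\
\mathcal A=\{\omega\in\mathcal D:\E x_T=\mu_f\},\qquad\mathcal T=\{(h,b)\in\mathcal H\times\mathbb R:\E\,\delta x_T=0\}.
\end{gather*}
For $\Delta=(h,b)$, let $\|\Delta\|_{\omega,t}^2=D^2f_t(\omega)[\Delta,\Delta]$. Let $\gamma_1,\ldots,\gamma_\nu$ be the eigenvalues of $(\beta I+\Psi_0)^{-1/2}(bI+\Psi_1)(\beta I+\Psi_0)^{-1/2}$. One of them is $b/\beta$. By Lemma~\ref{lem:pencil}, $\omega+\tau\Delta\in\mathcal D$ exactly when all $1+\tau\gamma_j$ are positive, and
\begin{equation}\label{eq:gamma}
\begin{gathered}
F(\omega+\tau\Delta)=F(\omega)-\sum_j\log(1+\tau\gamma_j),\qquad DF(\omega)[\Delta]=-\sum_j\gamma_j,\\
\|\Delta\|^2_{\omega,t}=2t\|h\|_J^2+\sum_j\gamma_j^2\ \ge\ 2t\|h\|_J^2+b^2/\beta^2 .
\end{gathered}
\end{equation}

\subsection{Newton Step Synthesis}
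\begin{problem}\label{prob:newton}
Given $\omega\in\mathcal A$ and $t>0$, solve:
\[
\min_{\Delta\in\mathcal T}\ Df_t(\omega)[\Delta]+\tfrac12\|\Delta\|^2_{\omega,t}.
\]
\end{problem}
By \eqref{eq:gamma}, the objective is strongly convex. Its unique minimizer $\Delta_{\rm N}$ is the Newton direction. The Newton decrement is
\[
\lambda_t(\omega)=\sup\{Df_t(\omega)[\Delta]:\Delta\in\mathcal T,\ \|\Delta\|_{\omega,t}\le1\}.
\]
The optimality condition gives $\|\Delta_{\rm N}\|_{\omega,t}=\lambda_t(\omega)$ and $Df_t(\omega)[\Delta_{\rm N}]=-\lambda_t(\omega)^2$.

\begin{lemma}\label{lem:newton}
Let $\omega=(u,\beta)\in\mathcal A$, where $u$ is a Markov policy. Then $\Delta_{\rm N}=(h,b)$ has the form
\begin{equation}\label{eq:hform}
h_k=\hat K_k(r_k)\,\delta x_k+M_k(r_k)\,\xi_k .
\end{equation}
The quantities $\hat K$, $M$, $b$, $\lambda_t(\omega)$, and the gains of $\Pi(Z(u+\tau h))$ for a given $\tau$, can be computed in $O((TN+n_c)N^2n^6)$ operations.
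\end{lemma}
\begin{proof}
Put $\zeta_k=(\delta x_k,h_k)$ for $k<T$ and $\zeta_T=\delta x_T$, so that $\delta z_k=(0,\zeta_k)$. With $\tilde\Theta_k^m=[A_k^m\ \ B_k^m]$, we have $\delta x_{k+1}=\sum_mw_k^m\tilde\Theta_k^m(r_k)\zeta_k$.

\emph{Step 1: the objective in terms of moments.} Group the terms of $f_t$ by time as $f_t=\sum_{k=0}^T\psi_k(Z_k,\beta)$, where $Z_k=(Z_k(i))_{i\in\mathcal S}$ and $\psi_0$ includes $t\alpha\beta-\log\beta$. Each $\psi_k$ is smooth near the current point. The moments of $u+\tau h$ are
\[
Z_k(i)+\tau\dot Z_k(i)+\tau^2\diag\bigl(0,\E[\zeta_k\zeta_k^\top\one_{r_k=i}]\bigr),
\]
where
\[
\dot Z_k(i)=\begin{bmatrix}0\\ \Omega_k(i)\end{bmatrix}+\begin{bmatrix}0\\ \Omega_k(i)\end{bmatrix}^\top,\qquad\Omega_k(i)=\E[\zeta_kz_k^\top\one_{r_k=i}].
\]
Let $\chi_k$ be the sum of the first- and second-order Taylor terms of $\psi_k$ at $(Z_k,\beta)$. By the chain rule, the objective of Problem~\ref{prob:newton} equals
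\begin{equation}\label{eq:model}
\sum_{k=0}^T\chi_k(\dot Z_k,b)+\sum_{k=0}^T\E[\zeta_k^\top W_k(r_k)\zeta_k],
\end{equation}
where $W_k(i)$ is $\partial\psi_k/\partial Z_k(i)$ without its first row and column. The remaining entries of $Z_k(i)$ do not affect any $\bar z_\ell$. Writing $\tilde C_\ell$ for $C_\ell$ without its first column, we obtain
\[
W_k(i)=t\diag(Q_k,R_k)+\sum_{\ell:\,k_\ell=k,\ i\in\mathcal S_\ell}\pi_\ell^{-1}\tilde C_\ell^\top(\nabla_V\varphi)\tilde C_\ell .
\]
Here $\nabla_V\varphi$ is evaluated at the arguments of constraint $\ell$, and the first term is absent for $k=T$. Hence $W_T(i)\succeq0$, and $W_k(i)\succeq t\diag(Q_k,R_k)$ for $k<T$.

\emph{Step 2: completing the square.} Starting from $P_T(i)=W_T(i)$, run the coupled Riccati recursion
\begin{gather*}
H_k(i)=W_k(i)+\sum_{j,m}p_{ij}\tilde\Theta_k^m(i)^\top P_{k+1}(j)\tilde\Theta_k^m(i)
=\begin{bmatrix}H_k^{xx}(i)&H_k^{xu}(i)\\H_k^{ux}(i)&\hat R_k(i)\end{bmatrix},\\
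\hat K_k(i)=-\hat R_k^{-1}(i)H_k^{ux}(i),\qquad P_k(i)=H_k^{xx}(i)+H_k^{xu}(i)\hat K_k(i).
\end{gather*}
By backward induction, $P_k(i)\succeq0$ and $\hat R_k(i)\succeq tR_k\succ0$. Put $v_k=h_k-\hat K_k(r_k)\delta x_k$. The map $h\mapsto v$ is a linear bijection of $\mathcal H$, since $\delta x_k$ depends only on $h_0,\ldots,h_{k-1}$. Evaluating $\E[\zeta_k^\top H_k(r_k)\zeta_k]$ in two ways, with the help of \eqref{eq:id}, gives
\[
\E[\zeta_k^\top W_k(r_k)\zeta_k]+\E[\delta x_{k+1}^\top P_{k+1}(r_{k+1})\delta x_{k+1}]
=\E[\delta x_k^\top P_k(r_k)\delta x_k]+\E[v_k^\top\hat R_k(r_k)v_k].
\]
Summing over $k$ and using $\delta x_0=0$, the second sum in \eqref{eq:model} becomes $\sum_{k<T}\E[v_k^\top\hat R_k(r_k)v_k]$.

\emph{Step 3: discarding the history.} Orthogonal projection on each event $\{r_k=i\}$ gives
\[
v_k=M_k(r_k)\xi_k+v_k^\perp,\qquad\E[v_k^\perp\xi_k^\top\one_{r_k=i}]=0\quad\forall i .
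\]
To make $M_k(i)$ unique, fix a maximal nonsingular principal submatrix of $\Xi_k(i)$ and require $M_k(i)$ to vanish outside the corresponding columns. If $\rho_k(i)=0$, this means $M_k(i)=0$. Then $M$ and $v^\perp$ are independent linear coordinates for $h$, and
\begin{equation}\label{eq:split}
\E[v_k^\top\hat R_k(r_k)v_k]=\sum_i\Tr\bigl(\hat R_k(i)M_k(i)\Xi_k(i)M_k^\top(i)\bigr)+\E[(v_k^\perp)^\top\hat R_k(r_k)v_k^\perp].
\end{equation}
Let $X_k(i)=\E[\delta x_k\xi_k^\top\one_{r_k=i}]$. Because $u$ is Markov, $z_k=\bar\Gamma_k(r_k)\xi_k$ with $\bar\Gamma_k=\bigl[\begin{smallmatrix}I\\ \Gamma_k\end{smallmatrix}\bigr]$. Together with \eqref{eq:id}, this yields
\begin{equation}\label{eq:cross}
\begin{gathered}
\Omega_k(i)=\begin{bmatrix}X_k(i)\\ \hat K_k(i)X_k(i)+M_k(i)\Xi_k(i)\end{bmatrix}\bar\Gamma_k^\top(i)\quad(k<T),\qquad\Omega_T(i)=X_T(i),\\
X_0(i)=0,\qquad X_{k+1}(j)=\sum_{i,m}p_{ij}\tilde\Theta_k^m(i)\Omega_k(i)\Theta_k^m(i)^\top .
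\end{gathered}
\end{equation}
Thus $X$, $\Omega$, and $\dot Z$ depend on $M$ alone. So does $\E\,\delta x_T$, which is the first column of $\sum_iX_T(i)$. The component $v^\perp$ enters Problem~\ref{prob:newton} only through the last term of \eqref{eq:split}. It therefore vanishes at the optimum, which proves \eqref{eq:hform}.

\emph{Step 4: computation.} It remains to solve
\begin{equation}\label{eq:lq}
\min_{M,b}\ \sum_{k=0}^T\chi_k(\dot Z_k,b)+\sum_{k<T,\,i}\Tr\bigl(\hat R_k(i)M_k(i)\Xi_k(i)M_k^\top(i)\bigr)\quad\mathrm{s.t.}\quad\eqref{eq:cross},\ \ \E\,\delta x_T=0 .
\end{equation}
This is a deterministic linear-quadratic problem with state $(X_k,b)$ and input $M_k$, both of dimension $O(Nn^2)$. For each constraint, differentiating its barrier term twice in $(\bar Z_\ell,\beta)$ takes $O(n^6)$ operations, and adding the result to $\chi_{k_\ell}$ takes $O(N^2n^4)$. All other data, including Step 2, take $O(TN^3n^6)$ operations.

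The quadratic part of the objective in \eqref{eq:lq} is $\frac12\|\Delta\|^2_{\omega,t}$. By \eqref{eq:gamma} and the injectivity of $M\mapsto h$, it is positive definite in $(M,b)$, even without the terminal constraint. Adjoin that constraint with a multiplier in $\mathbb R^{n_x}$, treated as a parameter. Then eliminate $M_{T-1},\ldots,M_0,b$ by dynamic programming. Each pivot is a Schur complement in a principal submatrix of a positive definite matrix, so it is positive definite. Each stage takes $O((Nn^2)^3)$ operations.

The resulting minimizer is affine in the multiplier, so $\E\,\delta x_T=0$ becomes an $n_x\times n_x$ linear system. This system is consistent because \eqref{eq:lq} is a feasible, strictly convex quadratic program. Any of its solutions yields $(M,b)$, and the value of \eqref{eq:lq} is $-\lambda_t(\omega)^2/2$.

Finally, by \eqref{eq:hform}, the pair $(\xi_k,\delta x_k)$ is the state of an uncontrolled MJLS of dimension $1+2n_x$. The vector $z_k+\tau\delta z_k$ is a mode-dependent linear function of this state. Hence \eqref{eq:id} gives $Z(u+\tau h)$, and then the gains of its projection, in $O(TN^2n^4)$ operations.
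\end{proof}

\subsection{Path-Following Optimization Framework}
The first columns of \eqref{eq:mom} show that $\E x_T$ is an affine function of the vectors $\E[u_k\one_{r_k=i}]$. Gaussian elimination therefore either shows that $\E x_T=\mu_f$ is impossible, or finds a feedforward policy $u^0_k=\bar u_k(r_k)$ that achieves it. This takes $O(TN^2n^3)$ operations. In the first case Problem~\ref{prob:main} is infeasible, so assume the second. The policy $u^0$ may violate all the other constraints.

Let $z_k^0$ be the trajectory of $u^0$, and let $\Lambda\ge1$ be any number such that
\begin{equation}\label{eq:Lambda}
J(u^0)\le\Lambda^2,\qquad\kappa\max_k\|z_k^0\|_{L^2}\le\Lambda,\qquad\kappa\max_k\|\delta z_k\|_{L^2}\le\Lambda\|h\|_J\quad\forall h\in\mathcal H .
\end{equation}
The appendix gives an explicit choice for which $\log\Lambda$ is polynomial in the length of the data.

\begin{algorithm}[H]
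\caption{Globally optimal MJLS covariance steering}\label{alg}
\begin{algorithmic}[1]
\State Given $\alpha\ge1$ and $\varepsilon\in(0,1]$, set $u\gets u^0$, $t\gets t_0=(16\Lambda\alpha)^{-2}$, $\beta\gets\beta_0=\nu/(\alpha t_0)$, $\eta\gets1/(9\sqrt\nu)$;
\Loop
\State Compute $\Delta_{\rm N}=(h,b)$ and $\lambda=\lambda_t(u,\beta)$ by Lemma~\ref{lem:newton};
\If{$\lambda>1/8$}
\State $u\gets\Pi\bigl(Z(u+h/(8\lambda))\bigr)$ and $\beta\gets\beta+b/(8\lambda)$;
\ElsIf{$t<2\nu/\varepsilon$}
\State $t\gets(1+\eta)t$;
\Else
\State \Return $(u,\beta)$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The next lemma collects the path-following estimates. They are of a standard type \cite{nn}, and we prove them directly from \eqref{eq:gamma}.

\begin{lemma}\label{lem:path}
Let $\omega\in\mathcal A$, $t>0$, and $\lambda=\lambda_t(\omega)$.
\begin{enumerate}
\item[(a)] If $\lambda\le1/4$, then $f_t(\omega)\le\inf_{\mathcal A}f_t+1/16$ and $\Phi(\omega)\le J^\star+2\nu/t$.
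\item[(b)] If $\lambda>1/8$, then $\omega^+=\omega+\Delta_{\rm N}/(8\lambda)$ lies in $\mathcal A$, and $f_t(\omega^+)\le f_t(\omega)-3/448$.
\item[(c)] If $\lambda\le1/8$, then $\lambda_{(1+\eta)t}(\omega)\le1/4$.
\item[(d)] The point $\omega_0=(u^0,\beta_0)$ lies in $\mathcal A$, and $\lambda_{t_0}(\omega_0)\le1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varrho=\|\Delta\|_{\omega,t}$, so that $|\gamma_j|\le\varrho$. In particular, $\varrho<1$ implies $\omega+\Delta\in\mathcal D$. Whenever $\omega+\Delta\in\mathcal D$, \eqref{eq:Jquad} and \eqref{eq:gamma} give
\[
\mathcal R\triangleq f_t(\omega+\Delta)-f_t(\omega)-Df_t(\omega)[\Delta]
=t\|h\|_J^2+\sum_j\gamma_j^2\int_0^1\frac{\tau\,d\tau}{1+\tau\gamma_j}.
\]
Consequently,
\begin{equation}\label{eq:rem}
\mathcal R\ge\frac{\varrho^2}{2(1+\varrho)},\qquad\text{and}\qquad\mathcal R\le\frac{\varrho^2}{2(1-\varrho)}\ \text{ if }\varrho<1 .
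\end{equation}

(a) If $\omega+\Delta\in\mathcal A$, then $\Delta\in\mathcal T$, and \eqref{eq:rem} gives $f_t(\omega)-f_t(\omega+\Delta)\le\varrho/4-\varrho^2/(2+2\varrho)$. The right side is nonpositive for $\varrho\ge1$, and at most $(\varrho-\varrho^2)/4\le1/16$ for $\varrho\le1$.

For the second claim, we may assume $J^\star<\infty$. Choose $\Delta$ so that $\omega+\Delta=(u^\star,\beta')$ with $\beta'>0$. This point is in $\mathcal A$, so all $\gamma_j>-1$. Using $\varrho\le\sqrt{2t}\|h\|_J+\sum_j|\gamma_j|$, we get
\begin{align*}
t\bigl(\Phi(\omega)-J^\star-\alpha\beta'\bigr)&=-Df_t(\omega)[\Delta]-\sum_j\gamma_j-t\|h\|_J^2\\
&\le\Bigl(\tfrac14\sqrt{2t}\|h\|_J-t\|h\|_J^2\Bigr)+\sum_j\bigl(\tfrac14|\gamma_j|-\gamma_j\bigr)\le\tfrac1{32}+\tfrac54\nu\le2\nu .
\end{align*}
Now let $\beta'\to0$.

(b) The step lies in $\mathcal T$ and has norm $1/8$, so $\omega^+\in\mathcal A$. By \eqref{eq:rem}, $f_t$ changes by at most $-\lambda/8+1/112\le-1/64+1/112=-3/448$.

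(c) We have $Df_{(1+\eta)t}=(1+\eta)Df_t-\eta DF$. By \eqref{eq:gamma}, $|DF(\omega)[\Delta]|\le\sqrt\nu\|\Delta\|_{\omega,t}$ and $\|\Delta\|_{\omega,t}\le\|\Delta\|_{\omega,(1+\eta)t}$. Hence $\lambda_{(1+\eta)t}(\omega)\le(1+\eta)/8+1/9\le1/4$.

(d) By Lemma~\ref{lem:pencil} and \eqref{eq:Lambda}, $\|\Psi_0\|\le\Lambda$ and $\|\Psi_1\|\le\Lambda\|h\|_J$ at $u^0$. Since $\beta_0=256\nu\Lambda^2\alpha\ge2\Lambda$, we have $\omega_0\in\mathcal A$. The matrix $G=(\beta_0I+\Psi_0)^{-1}$ satisfies $\|G\|\le2/\beta_0$ and $\|G-I/\beta_0\|\le2\Lambda/\beta_0^2$. Because $t_0\alpha=\nu/\beta_0$,
\[
Df_{t_0}(\omega_0)[\Delta]=t_0DJ(u^0)[h]-b\Tr(G-I/\beta_0)-\Tr(G\Psi_1).
\]
If $\|\Delta\|_{\omega_0,t_0}\le1$, then $\|h\|_J\le(2t_0)^{-1/2}$ and $|b|\le\beta_0$. The three terms are then bounded in absolute value by $\sqrt{2t_0}\Lambda$, $2\Lambda\alpha t_0$, and $\sqrt{2t_0}\Lambda\alpha$. These add up to at most $\sqrt2/8+1/128<1/4$.
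\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} stops after $O(\sqrt\nu\log(\nu\Lambda\alpha/\varepsilon))$ iterations, each of which takes $O((TN+n_c)N^2n^6)$ operations. It returns a Markov policy $u$ and a number $\beta>0$ with
\begin{equation}\label{eq:out}
\E x_T=\mu_f,\qquad g_\ell(u)<\beta\ \ \forall\ell,\qquad J(u)+\alpha\beta\le J^\star+\varepsilon .
\end{equation}
This has the following consequences.
\begin{enumerate}
\item[(i)] Let $\bar J\ge1$ and $\alpha=(\bar J+1)/\varepsilon$. Then either $\beta\le\varepsilon$, or the output certifies that $J^\star>\bar J$.
\item[(ii)] If Problem~\ref{prob:main} is feasible, then $O(\sqrt\nu\log(\nu\Lambda(1+J^\star)/\varepsilon))$ iterations suffice to find a Markov policy with $\E x_T=\mu_f$, $J(u)\le J^\star+\varepsilon$, and $g_\ell(u)\le\varepsilon$ for all $\ell$. No bound on $J^\star$ needs to be known.
\item[(iii)] Let $\bar J\ge1$ and $\sigma\in(0,1]$ be given. Suppose some causal policy has $\E x_T=\mu_f$, cost at most $\bar J$, and $g_\ell\le-\sigma$ for all $\ell$. Then $O(\sqrt\nu\log(\nu\Lambda\bar J/(\sigma\varepsilon)))$ iterations suffice to find an exactly feasible Markov policy with $\|u-u^\star\|_J^2\le J(u)-J^\star\le\varepsilon$.
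\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:proj} and $\nabla_V\varphi\succ0$, replacing a causal policy $u$ by $\Pi(Z(u))$ keeps a point in $\mathcal A$ and does not increase $f_t$. With Lemma~\ref{lem:path}(b) and (d), all iterates therefore lie in $\mathcal A$. Their policies are Markov, so Lemma~\ref{lem:newton} applies at every iteration.

By Lemma~\ref{lem:path}(c) and (d), the decrement is at most $1/4$ whenever a value of $t$ is first used. At that moment, $f_t$ is within $1/16$ of its infimum. Each policy update lowers $f_t$ by at least $3/448$, so there are at most nine updates for each $t$. This count uses only function values, so it is unaffected if the projection increases the decrement. The number of values of $t$ is $O(\sqrt\nu\log(2\nu/(\varepsilon t_0)))$, which gives the iteration bound. At termination $\lambda\le1/8$ and $t\ge2\nu/\varepsilon$, so Lemma~\ref{lem:path}(a) gives \eqref{eq:out}.

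(i) If $\beta>\varepsilon$, then $J^\star+\varepsilon\ge\alpha\beta>\bar J+1$, so $J^\star>\bar J$.

(ii) Apply (i) with $\bar J=\nu\Lambda/\varepsilon\ge10$, and square $\bar J$ after each run that ends with $\beta>\varepsilon$. A run takes $O(\sqrt\nu\log\bar J)$ iterations, and these bounds form a geometric series. By (i), the last $\bar J$ is at most $\max\{\nu\Lambda/\varepsilon,(J^\star)^2\}$.

(iii) Let $\varepsilon'=\sigma\varepsilon/(2\bar J)$ and tighten the constraints to $g_\ell+\varepsilon'\le0$. This changes the first entry of each $e_\ell$ by less than $1$, so Lemma~\ref{lem:pencil} holds with the same $\kappa$, and the same $\Lambda$ can be used. Form the convex combination of $u^\star$ and the assumed policy that gives weight $\varepsilon'/\sigma$ to the latter. It satisfies the tightened constraints at cost at most $\min\{\bar J,J^\star+\varepsilon/2\}$.

Now apply (i) to the tightened problem with accuracy $\varepsilon'$. Its value is at most $\bar J$, so $\beta\le\varepsilon'$. Hence $g_\ell(u)\le0$ and $J(u)\le J^\star+\varepsilon/2+\varepsilon'\le J^\star+\varepsilon$. Finally, $DJ(u^\star)[u-u^\star]\ge0$ by optimality of $u^\star$, and \eqref{eq:Jquad} gives the distance bound.
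\end{proof}

\begin{remark}
With a bounded number of constraints per time and mode, $\nu=O(TNn)$. The total work is then $O(T^{1.5}N^{3.5}n^{6.5})$ times the logarithmic factor. Apart from the argument of the logarithm, this is the usual short-step interior-point bound for \emph{one} covariance subproblem of \cite{so}, which has $TN$ matrix inequalities of order $O(n)$ and $O(Nn^2)$ variables per stage.
\end{remark}

\subsection{Terminal Covariance Equality}
Without chance constraints, the condition $\cov(x_T)=\Sigma_f$ still leads to a semidefinite program \cite{wang}. With them, it makes the problem intractable.

\begin{theorem}\label{thm:hard}
Replace the terminal covariance bound in Problem~\ref{prob:main} by $\cov(x_T)=\Sigma_f$, and let a rational $\varepsilon>0$ be part of the input. Even for $T=n_x=n_u=1$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] some Markov policy is feasible;
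\item[(b)] no causal policy has $\E x_T=\mu_f$, $|\cov(x_T)-\Sigma_f|\le\varepsilon$, and $g_\ell\le\varepsilon$ for all $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given positive integers $a_1,\ldots,a_N$, it is NP-complete to decide whether $\sum_ia_is_i=0$ for some signs $s_i\in\{-1,1\}$ \cite{karp}. Let $\bar a=\sum_ia_i$, $\rho_0(i)=a_i/\bar a$, and $\varepsilon=1/(5\bar a)$. Take $x_0=0$, $x_1=x_0+u_0$, $\mu_f=0$, and $\Sigma_f=1$. In each mode, impose $u_0\le1$ and $u_0\ge-1$ through \eqref{eq:cheb} with $\delta=1/10$. If $\bar u_i$ and $\sigma_i^2$ are the mean and variance of $u_0$ in mode $i$, these constraints read $|\bar u_i|+3\sigma_i\le1$.

If suitable signs exist, the Markov policy $u_0=s_{r_0}$ is feasible. Conversely, suppose that (b) fails, and take a policy that shows this. Put $c=1+\varepsilon$ and $q_i=c-|\bar u_i|$, so that $3\sigma_i\le q_i\le c$. Then
\[
\bar u_i^2+\sigma_i^2\le c^2-2cq_i+\tfrac{10}9q_i^2\le c^2-\tfrac89q_i .
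\]
Averaging over the modes and using $\E u_0^2\ge1-\varepsilon$ gives $\sum_i\rho_0(i)q_i\le\frac98(c^2-1+\varepsilon)\le\frac92\varepsilon$. Choose signs with $\bar u_i=s_i(c-q_i)$. From $\E u_0=0$, we get $c\sum_i\rho_0(i)s_i=\sum_i\rho_0(i)s_iq_i$. Thus the integer $\sum_ia_is_i$ has absolute value at most $\frac92\varepsilon\bar a<1$, so it is zero.
\end{proof}

\section{Analytical Example}
In this section, we solve by hand an instance on which freezing the means fails. Let $T=1$, and let there be two equally likely modes with
\[
x_1=x_0+u_0+c(r_0),\qquad c(1)=1,\quad c(2)=-1 .
\]
Set $\mu_0=\mu_f=0$, $\Sigma_0=1$, $\Sigma_f=1/4$, $Q_0=0$, and $R_0=1$. In each mode, impose $|u_0|\le3.7$ through the norm condition in \eqref{eq:cheb} with $\delta=0.04$.

By Theorem~\ref{thm:lossless}, the optimal policy is Markov and unique. The terminal mean makes its two feedforward terms opposite. Exchanging its two feedback gains preserves cost and feasibility, so they are equal. Thus $u_0=-v\,c(r_0)-Kx_0$, and the problem becomes
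\[
\min_{v,K}\ v^2+K^2\quad\mathrm{s.t.}\quad(1-v)^2+(1-K)^2\le\tfrac14,\qquad|v|+5|K|\le3.7 .
\]
The point $(v,K)=(0.7,0.6)$ satisfies the optimality conditions of this convex program with multipliers $29/11$ and $2/11$. Hence $J^\star=0.85$, and the chance constraint is active.

Algorithm 1 of \cite{so} starts from the unconstrained mean solution, which here is $v=0$. For this mean trajectory, $\cov(x_1)\ge1$ under all feedback gains, so its first covariance subproblem is infeasible. In contrast, Theorem~\ref{thm:main} solves the instance to any prescribed accuracy.

\section{Conclusion}
In this paper, we showed that the joint mean-covariance relaxation of chance-constrained MJLS covariance steering is lossless and has a single local minimizer. We also showed that the global optimum can be computed to any accuracy in polynomially many arithmetic operations, by alternating Newton steps over all causal policies with projections onto Markov policies. A terminal covariance equality makes the problem NP-hard. The guarantees concern the Cantelli--Chebyshev formulation with given risk levels, in exact arithmetic. Optimal risk allocation and finite-precision implementation are not addressed here.

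\appendices
\section{MJLS Identities}
The assumptions on the noise and the modes give $\E[w_k^mw_k^{m'}\one_{r_{k+1}=j}\mid\mathcal F_k]=\one_{m=m'}\,p_{r_kj}$ for $m,m'\in\mathbb Z_{0:n_w}$. Hence, for square-integrable $\mathcal F_k$-measurable vectors $y^m$ and $\tilde y^m$,
\begin{equation}\label{eq:id}
\E\Bigl[\Bigl(\sum_mw_k^my^m\Bigr)\Bigl(\sum_mw_k^m\tilde y^m\Bigr)^{\!\top}\one_{r_{k+1}=j}\Bigr]
=\sum_{i,m}p_{ij}\,\E\bigl[y^m(\tilde y^m)^\top\one_{r_k=i}\bigr].
\end{equation}
Taking $y^m=\tilde y^m=\Theta_k^m(r_k)z_k$ gives the recursion in \eqref{eq:mom}. Taking $y^m=\tilde\Theta_k^m(r_k)\zeta_k$ and $\tilde y^m=\Theta_k^m(r_k)z_k$ gives the one in \eqref{eq:cross}.

To choose $\Lambda$, let $\theta=\max\{1,\max_{k,i}\sum_m\|\Theta_k^m(i)\|^2\}$ and $\underline R=\min_k\lambda_{\min}(R_k)$. With $h_T=0$, identity \eqref{eq:id} gives $\|\delta z_{k+1}\|_{L^2}^2\le\theta\|\delta z_k\|^2_{L^2}+\|h_{k+1}\|^2_{L^2}$. Since $\|\delta z_0\|_{L^2}=\|h_0\|_{L^2}$, it follows that $\|\delta z_k\|_{L^2}^2\le\theta^T\|h\|_J^2/\underline R$. Thus \eqref{eq:Lambda} holds for any
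\[
\Lambda\ge\max\Bigl\{1,\ \sqrt{J(u^0)},\ \kappa\max_k\|z_k^0\|_{L^2},\ \kappa\sqrt{\theta^T/\underline R}\Bigr\}.
\]
Such a number is computed by propagating \eqref{eq:mom} under $u^0$, bounding spectral norms by Frobenius norms, and bounding $1/\underline R$ by $\max_k\Tr R_k^{-1}$. For rational data, the probabilities $\pi_\ell$ and a basic solution $\bar u$ of the linear system $\E x_T=\mu_f$ have polynomial bit length. So $\log\Lambda$ is bounded by a polynomial in the length of the data.

\end{document}
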